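# Computable Error Control and Nearly Optimal Adaptive Finite Elements for Optimally Controlled Obstacle Problems with a Regular Free Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear finite elements for distributed optimal control of the obstacle problem on a planar polygon with a constant obstacle. We consider a local solution with quadratic growth whose active set is interior, smoothly bounded, and carries a positive contact force. The mesh must be sufficiently fine, and the discrete C-stationary control sufficiently close to the solution in $L^2$.

The first main result is a residual estimator without consistency errors. It controls the maximum norm errors in the state, the adjoint state and the control, and the position of the active set. For an error measure dominating these quantities, it is reliable up to one logarithm and efficient up to data oscillation.

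The second main result concerns an adaptive algorithm whose iterates stay in this neighborhood. For every tolerance it stops with errors of order $N^{-1}$ in these quantities and $N^{-1/2}$ in the energy norm, up to a power of $\log N$, where $N$ is the number of triangles. These orders are optimal for the total errors. Uniform refinement attains at most half of them if the adjoint state has a kink along a component of the free boundary.

**Keywords** A posteriori error analysis • Convergence rates • Free boundary • Obstacle problem • Optimal control

**Mathematics Subject Classification.** Primary 65K15; Secondary 49M25; 65N50; 35R35.

## 1 Introduction

Optimal control problems for the obstacle problem are nonconvex and nonsmooth, and their optimality conditions take the form of stationarity systems [16, 21]. Gaevskaya, Hintermüller, Hoppe and Löbhard [9] analyzed a residual estimator for their discretization by linear finite elements. Their bounds hold up to consistency errors, which reflect the mismatch between the continuous and discrete active sets and contain the unknown solution. They approximate these terms and the active set heuristically, and they observe optimal rates in experiments.

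This leaves two questions. Can the error, including that of the active set, be bounded by computable quantities alone? Does adaptivity provably give optimal rates? We know of no earlier result of either kind. The estimators in [13, 14] are goal oriented. The a priori analysis in [15] gives almost first order for the control in $L^2$ on quasi-uniform meshes, that is, almost $N^{-1/2}$.

We answer both questions, up to logarithms, near solutions with a regular interior free boundary and quadratic growth. The main difficulty is that the adjoint state generally has a kink at the free boundary, so its error is as large as the displacement of that boundary. The estimates in [3, 19] bound this displacement by the square root of a pointwise error bound for the state, which gives at best $N^{-1/2}$. We instead estimate the square root of the gap between state and obstacle directly, and weight the residual accordingly. No discrete maximum principle or restriction on the mesh grading is needed.

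Barriers and full contact nodes are taken from Nochetto, Siebert and Veeser [18, 19], and nodal averaging from [5]. Linear stability of the continuous free boundary is known from [2, 22]. Our weight corresponds to the mesh grading used in [20] for normal derivatives on a fixed boundary.

Section 2 states the problem and the assumptions. Section 3 introduces the discretization and its local properties, and Sect. 4 proves uniform convergence. Section 5 contains the first main result, reliability and efficiency (Theorems 5.1 and 5.5). Section 6 contains the second, the convergence rates (Theorem 6.1), and shows their optimality (Theorem 6.2).

## 2 The Optimal Control Problem and Regular Solutions

### 2.1 Notations and Preliminaries

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, $V=H^1_0(\Omega)$ and $a(y,v)=(\nabla y,\nabla v)$. The norms of $L^2(D)$, $H^1(D)$ and $L^\infty(D)$ are $\|\cdot\|_{0,D}$, $\|\cdot\|_{1,D}$ and $\|\cdot\|_{\infty,D}$, and we omit $D=\Omega$. Discs are denoted by $B_r(x)$. Constants in $\lesssim$ may depend on the data, the solution and the shape regularity, but not otherwise on the mesh. Differential inequalities are meant in the sense of distributions.

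### 2.2 The Optimal Control Problem

Let $f,y^d$ be Lipschitz on $\bar\Omega$, and let $\alpha,\psi$ be positive constants. We consider
$$
\begin{aligned}
&\text{Minimize}&&J(u)=\tfrac12\|y-y^d\|_0^2+\tfrac\alpha2\|u\|_0^2\quad\text{over }u\in L^2(\Omega),\\
&\text{subject to}&&y\in V,\quad y\le\psi,\quad a(y,y-v)\le(f+u,y-v)\quad(v\in V,\ v\le\psi).
\end{aligned}\tag{2.1}
$$
A Lipschitz shift control as in [9] can be absorbed into $f$. With a control $u$ we associate
$$w=\psi-y,\quad F=f+u,\quad \xi=y^d-y,\quad \mathcal A=\{w=0\},\quad\mathcal I=\Omega\setminus\mathcal A,\quad\mathcal F=\partial\mathcal A.$$
The adjoint state $p\in H_0^1(\mathcal I)$ solves $-\Delta p=\xi$ in $\mathcal I$ and is extended by zero. The multipliers are $\sigma=F+\Delta y\ge0$ and $\mu=\xi+\Delta p$. Let $\varsigma$ be the signed distance to $\mathcal F$, negative inside $\mathcal A$, and let $\rho=\varsigma^+$.

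We fix a control $u$ with the following properties.

- **(A₁)** $\mathcal A$ is the closure of a nonempty open set with $C^\infty$ boundary, and $F\ge c>0$ a.e. in $\mathcal A$. Near $\mathcal F$, the functions $w$ and $p$ are $C^\infty$ on $\bar{\mathcal I}$.
- **(A₂)** $J(\hat u)\ge J(u)+c\|\hat u-u\|_0^2$ for all $\hat u$ in an $L^2$-ball around $u$.

By [16], $u$ is S-stationary, which under (A₁) gives $p=\alpha u$. By [10, 11], $y,p\in W^{2,6/5}(\mathcal I)\cap W^{1,3}(\Omega)$. Away from $\partial\Omega$, their second derivatives are bounded in $\mathcal I$, and $F$ is Lipschitz. The distribution $\Delta p$ is a finite measure. Near $\mathcal F$,
$$w=\tfrac12F\rho^2+O(\rho^3).\tag{2.2}$$

**Example 2.1.** Let $\mathcal A=\bar B_R(0)\subset\Omega$. Choose $w,p\ge0$ vanishing on $\mathcal A$ and smooth on $\bar{\mathcal I}$, with $w>0$ in $\mathcal I$. Let $w=\rho^2$ and $p=\log^+(|x|/R)$ near $\mathcal F$, and let $w=\psi$ and $p=0$ near $\partial\Omega$. Put $f=\Delta w-p/\alpha$, $y^d=\psi-w-\Delta p$ in $\mathcal I$, and $f=2$, $y^d=\psi$ in $\mathcal A$.

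Then $u=p/\alpha$ satisfies (A₁), and $\mu$ is a positive line measure. Assumption (A₂) follows from
$$J(\hat u)-J(u)=\tfrac12\|\hat y-y\|_0^2+\tfrac\alpha2\|\hat u-u\|_0^2+\langle\mu,\hat w\rangle+\langle\hat\sigma,p\rangle .$$
See [6] for this identity and for general sufficient conditions for (A₂). Our results require no sign of $p$ or $\mu$.

### 2.3 Regular Controls

**Definition 2.2.** A control, optimal or not, is *$M$-regular* if:

- **(R1)** $\mathcal A$ is the closure of a nonempty smooth open set, $U:=\{\varsigma<1/M\}\subset\Omega$, and $\varsigma$ is smooth with $|\Delta\varsigma|\le M$ in $\{|\varsigma|<1/M\}$;
- **(R2)** $\rho/M\le\sqrt w\le M\rho$ in $\Omega$;
- **(R3)** $|F|\le M$ in $\Omega$ and $F\ge1/M$ in $U$.

We fix $M\ge2$ such that the solution $u$ is $M/2$-regular.

For an $M$-regular control and $0\le D\le1/(2M)$, let $-\Delta b=g$ in $\Omega\cap\{\varsigma>-D\}$, with $b=0$ on $\{\varsigma=-D\}$ and $b=m\in\mathbb R$ on $\partial\Omega$. The global $L^\infty$ estimate and the local $W^{2,4}$ estimate [10] show that $b$ is $C^1$ up to $\{\varsigma=-D\}$ and
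$$|b|\le C(M,\Omega)\,(\|g\|_{L^4}+|m|)\,(\varsigma+D).\tag{2.3}$$

**Lemma 2.3.** *Let $\tilde v\in C_c^\infty(\mathcal I)$ and $\varepsilon>0$. For small $|t|$ there is a $C^1$ curve $t\mapsto u^t\in L^4(\Omega)$ of $M$-regular controls, with free boundaries within $O(t)$ of $\mathcal F$, such that*
$$u^0=u,\qquad \dot u^0=\tilde v\ \text{ in }\mathcal I,\qquad\|\dot u^0\|_{L^4(\mathcal A)}\le\varepsilon .$$
*The adjoint states satisfy $p^t=p+tq+o(t)$ in $L^2(\Omega)$ with $q=0$ in $\mathcal A$, and*
$$J(u^t)=J(u)+\tfrac{t^2}2(\alpha\dot u^0-q,\dot u^0)+o(t^2).\tag{2.4}$$

*Proof.* Let $Z\in H^1_0(\mathcal I)$ solve $\Delta Z=\tilde v$. By (2.2), the field $Z\nabla\varsigma/(\nabla\varsigma\cdot\nabla w)$ is smooth up to $\mathcal F$. Extend it and cut it off to obtain a smooth field $X$ supported near $\mathcal F$. Then $\tilde Z=Z-X\cdot\nabla w$, extended by zero, vanishes near $\mathcal A$.

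Let $\bar w$ be a smooth extension of $w|_{\mathcal I}$ across $\mathcal F$. With $\Phi_t=\mathrm{id}+tX$ and $\varphi\in C_c^\infty(\operatorname{int}\mathcal A)$, put
$$w^t=w\circ\Phi_t+t\tilde Z,\qquad F^t=F\circ\Phi_t+\Delta(\bar w\circ\Phi_t)-(\Delta\bar w)\circ\Phi_t+t\Delta\tilde Z+t\varphi .$$
For small $|t|$ we have $w^t\ge0$, $\mathcal I^t:=\{w^t>0\}=\Phi_t^{-1}(\mathcal I)$, $\Delta w^t=F^t\chi_{\mathcal I^t}$ and $\|F^t-F\|_\infty=O(t)$. Hence $w^t$ belongs to the control $u^t=F^t-f$, which is $M$-regular.

The curve is $C^1$ in $L^4$, since $F$ is Lipschitz near $\operatorname{supp}X$. In $\mathcal I$ we have $\dot u^0=\Delta Z$. In $\mathcal A$, $\dot u^0$ is the sum of $\varphi$ and a fixed bounded function, so a suitable $\varphi$ makes it small.

The function $p^t\circ\Phi_t^{-1}$ solves a Dirichlet problem on $\mathcal I$ whose coefficients and right-hand side are $C^1$ in $t$. It is therefore differentiable in $H_0^1(\mathcal I)$, and $p^t$ is differentiable in $L^2(\Omega)$ (cf. [12, Chap. 5]). On compact subsets of $\operatorname{int}\mathcal A$, $p^t$ vanishes for small $|t|$.

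Finally, $\dot w^t\in H^1_0(\mathcal I^t)$ and $\Delta\dot w^t=\dot u^t$ in $\mathcal I^t$. Thus
$$\tfrac{d}{dt}J(u^t)=(\xi^t,\dot w^t)+\alpha(u^t,\dot u^t)=(\alpha u^t-p^t,\dot u^t),$$
and integration gives (2.4). ∎

## 3 Finite Element Approximation

Let $\mathcal T_h$ be a conforming, shape regular triangulation with $N$ triangles, whose diameters $h_T$ range from $h_{\min}$ to $h_{\max}$. Put $L=1+|\log h_{\min}|$. Let $V_h\subset V$ be the space of continuous piecewise linear functions and $I_h$ the nodal interpolation. For a node $z$, let $\phi_z$ be the hat function, $\omega_z$ its support and $h_z=\operatorname{diam}\omega_z$.

### 3.1 The Discrete Problem and Discrete Stationarity

The discrete problem is (2.1) with $V_h$ in place of $V$ and with continuous piecewise linear controls. For $y_h,p_h\in V_h$ and $u_h=p_h/\alpha$, put $w_h=\psi-y_h$, $F_h=f+u_h$ and $\xi_h=y^d-y_h$. At interior nodes let
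$$\sigma_z=(F_h,\phi_z)-a(y_h,\phi_z),\qquad\mu_z=(\xi_h,\phi_z)-a(p_h,\phi_z).$$

**Definition 3.1** (cf. [9]). The triple $(y_h,u_h,p_h)$ is *discrete C-stationary* if, at all interior nodes,
$$w_h(z)\ge0,\quad\sigma_z\ge0,\quad\sigma_zw_h(z)=\sigma_zp_h(z)=\mu_zw_h(z)=0,\quad\mu_zp_h(z)\ge0.\tag{3.1}$$
The set of *active nodes* is $A_h=\{z:w_h(z)=0\}$, and $\mathcal A_h$ is the union of the triangles on which $w_h=0$. A node is a *full contact node* if $w_h=p_h=0$ and $F_h\ge0$ on $\omega_z$. These nodes form $\mathcal N_h^0$. All others, including the boundary nodes, form $\mathcal N_h^+$.

From now on $(y_h,u_h,p_h)$ is discrete C-stationary. The main results assume, for a sufficiently small $\varepsilon_0>0$ independent of the mesh, that
$$h_{\max}+\|u-u_h\|_0\le\varepsilon_0.\tag{3.2}$$

**Remark 3.2.** Such points exist on all sufficiently fine meshes. The discrete state maps are uniformly Lipschitz on $V^*$ and converge pointwise as $h_{\max}\to0$. Hence the discrete objectives converge to $J$ uniformly on bounded subsets of $L^2(\Omega)$, and their minimizers over the closed ball in (A₂) converge to $u$. These are eventually local minimizers, and so satisfy (3.1) by [21].

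### 3.2 Local Energy Estimates

We have $\operatorname{osc}_Tv_h\simeq\|\nabla v_h\|_{0,T}$ for piecewise linear $v_h$. Since the interpolant of $z\mapsto h_z$ is uniformly Lipschitz, also $h_T\lesssim h_z+\operatorname{dist}(z,T)$.

Fix a node $z$ and write $B_s=B_s(z)$. There is thus a constant $\lambda\ge8$ such that, for $s\ge\lambda h_z$, there is a cutoff $0\le\zeta_s\le1$ with $|\nabla\zeta_s|\lesssim1/s$. It equals one on all triangles meeting $\bar B_{s/\lambda}$ and vanishes on all triangles not contained in $B_{s/4}$. Put $\Sigma_s=B_s\setminus B_{s/\lambda}$.

Extend $v_h\in V_h+\mathbb R$ to the plane by its boundary value, and set
$$\varphi=I_h(\zeta_s^2v_h),\quad\zeta_T=\max_T\zeta_s,\quad X^2=\sum_T\zeta_T^2\|\nabla v_h\|_{0,T}^2,\quad Z=s^{-1}\|v_h\|_{0,\Sigma_s}.$$
Comparing nodal values gives $\|\nabla(\varphi-\zeta_T^2v_h)\|_{0,T}\lesssim\zeta_Ts^{-1}\|v_h\|_{0,T}$, and the left side vanishes unless $T\subset\Sigma_s$. Hence, as in [7],
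$$\|\nabla v_h\|_{0,B_{s/\lambda}}^2\le X^2\le2a(v_h,\varphi)+CZ^2,\qquad\|\nabla\varphi\|_0\lesssim X+Z.\tag{3.3}$$
If $\varphi\in V_h$, then also $\|\varphi\|_{L^1}\lesssim s^2\|\nabla\varphi\|_0$. The next lemma uses Widman's hole filling [24].

**Lemma 3.3.** *Let $0<\vartheta\le1/\lambda$, $\lambda h_z\le r\le R$ and $G\ge0$. Suppose that for each $s=\vartheta^jR\ge r$, $j\in\mathbb N_0$, there is a number $m$ with $|m|\le\|v_h\|_{\infty,B_R}$ such that, for $\varphi=I_h(\zeta_s^2(v_h-m))$,*
$$\|v_h-m\|_{0,\Sigma_s}\lesssim s\|\nabla v_h\|_{0,\Sigma_s},\qquad a(v_h,\varphi)\lesssim(G+s^2)\|\nabla\varphi\|_0.\tag{3.4}$$
*Then, for some $\beta\in(0,1)$ depending only on $\vartheta$ and the implied constants,*
$$\|\nabla v_h\|_{0,\omega_z}\lesssim(r/R)^\beta\big(\|v_h\|_{\infty,B_R}+R^2\big)+G .$$

*Proof.* Let $\mathcal D(s)=\|\nabla v_h\|_{0,B_s}^2$. By (3.3) and (3.4),
$$\mathcal D(s/\lambda)\lesssim s^{-2}\|v_h-m\|^2_{0,\Sigma_s}+G^2+s^4.$$
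For $s=R$, the first term on the right is $\lesssim\|v_h\|_{\infty,B_R}^2$. For all the radii $s$, it is $\lesssim\mathcal D(s)-\mathcal D(\vartheta s)$. Therefore $\mathcal D(\vartheta s)\le\frac{C}{C+1}\mathcal D(s)+G^2+s^4$, and iteration proves the claim. ∎

For $v_h\in V_h$ and small $s$, we call the following choice of $m$ *standard*: the mean of $v_h$ over $\Sigma_s$ if $B_{s/4}\subset\Omega$, and $0$ otherwise. In the second case $v_h$ vanishes on a fixed fraction of $\Sigma_s$. In both cases $\varphi\in V_h$, and the first inequality in (3.4) is Poincaré's.

### 3.3 Discrete Active and Inactive Sets

**Lemma 3.4.** *There is $c_*>0$ with the following property. If $r\ge\lambda^2h_z$, $B_r(z)\subset\Omega$, and $F_h\ge1/M$ and $w_h\le c_*r^2$ in $B_r(z)$, then $z\in\mathcal N_h^0$.*

*Proof.* Let $\lambda h_z\le s\le r$ and $Y(s)=s^{-4}\int_{B_s}(|\nabla w_h|^2+w_h)$. The function $\varphi=I_h(\zeta_s^2w_h)\ge0$ vanishes at active nodes, so
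$$a(w_h,\varphi)=-(F_h,\varphi)\le-M^{-1}\int_{B_{s/\lambda}}w_h.$$
By (3.3) and Nash's inequality $\|v\|_{L^2}^2\lesssim\|v\|_{L^1}\|\nabla v\|_{L^2}+s^{-2}\|v\|_{L^1}^2$ on $B_s$,
$$Y(s/\lambda)\lesssim s^{-6}\|w_h\|^2_{0,B_s}\lesssim Y(s)^{3/2}+Y(s)^2 .$$
The first inequality gives $Y(r/\lambda)\lesssim c_*^2$. For small $c_*$, the second propagates this bound down to some $s\in[\lambda h_z,\lambda^2h_z)$. Every node $z'\in\omega_z$ then satisfies
$$\sigma_{z'}=(F_h,\phi_{z'})+a(w_h,\phi_{z'})\ge(c-Cc_*)h_z^2>0.$$
By (3.1), $w_h=p_h=0$ on $\omega_z$. ∎

Some estimates must hold uniformly along the curves of Lemma 2.3. We say that **setting (R)** holds if $u$ is any $M$-regular control, $F_h$ also satisfies (R3), and $h_{\max}$ is sufficiently small. In this setting, constants and smallness thresholds depend on the control only through $M$. We write
$$d=\|\sqrt w-\sqrt{w_h}\|_\infty .$$

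**Lemma 3.5.** *In setting (R), every $z\in\mathcal N_h^+$ with $\rho(z)\le1/(2M)$ satisfies*
$$h_z^2\lesssim d\,(\rho(z)+d).\tag{3.5}$$
*Moreover, $\varsigma>-Cd$ on $\omega_z$ for all $z\in\mathcal N_h^+$. Thus $w_h=p_h=0$ where $\varsigma\le-Cd$, while $w_h>0$ where $\varsigma>Md$.*

*Proof.* Let $\omega\subset U$ be the union of the triangles meeting $\omega_z$, and let $c_1$ be a small constant.

Suppose that $\rho\ge c_1h_z$ somewhere in $\omega$. Then one of these triangles contains a disc in $\mathcal I$ of radius $\simeq h_z$. There $\Delta(w-w_h)\ge1/M$. Testing with a bump function gives $h_z^2\lesssim\|w-w_h\|_{\infty,\omega}\lesssim d(\rho(z)+h_z+d)$, and (3.5) follows.

Otherwise $d>c_1h_z$, which also gives (3.5). Indeed, if $d\le c_1h_z$, then $w_h\le(M+1)^2c_1^2h_z^2$ on $\omega$. Hence $\sigma_{z'}>0$ at all nodes of $\omega_z$, contrary to $z\in\mathcal N_h^+$.

For $z\in\mathcal N_h^+\cap\mathcal A$ we now have $h_z\lesssim d$. Since $w_h\le d^2$ on $\mathcal A$, Lemma 3.4 gives $-\varsigma(z)\lesssim d$. As (3.5) implies $h_z\le\rho(z)/2+Cd$, the bound on $\omega_z$ follows. It is trivial if $\rho(z)>1/(2M)$. The last assertion follows from (R2). ∎

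### 3.4 Regularization of the Discrete Multipliers

For an interior node $z$, let $k_z$ be the normalized indicator function of a disc in $\omega_z$ with center $z$ and radius $\simeq h_z$. Put
$$\tilde\sigma_h=\sum_{z\in\mathcal N_h^0}F_h\phi_z+\sum_{z\in A_h\cap\mathcal N_h^+}\sigma_zk_z,\qquad\tilde\mu_h=\sum_{z\in\mathcal N_h^0}\xi_h\phi_z+\sum_{z\in A_h\cap\mathcal N_h^+}\mu_zk_z .$$
Both vanish outside the patches of active nodes, and $\tilde\sigma_h\ge0$. With $[\cdot]_E$ the jump across an interior edge $E$, define
$$r_z(v_h,g)=h_z^2\|g\|_{\infty,\omega_z}+h_z\max_{E\ni z}|[\nabla v_h]_E| .$$

**Proposition 3.6.** *There is $c_0\in(0,1/2]$ such that the following holds for small $h_{\max}$. Let $(v_h,g,\tilde m)$ be $(y_h,F_h,\tilde\sigma_h)$ or $(p_h,\xi_h,\tilde\mu_h)$. Let $\epsilon>0$, and let $\gamma>0$ be 1-Lipschitz on $\mathbb R^2$. Assume*
$$h_z\le c_0\gamma(z),\qquad r_z(v_h,g)\le\epsilon\gamma(z)\qquad(z\in\mathcal N_h^+),$$
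*and $h_T\|g\|_{\infty,T}\le\epsilon$ for all triangles with vertices in both $\mathcal N_h^0$ and $\mathcal N_h^+$. Then there are $\tilde v\in C(\bar\Omega)$ and $S\in L^\infty(\Omega)$ with*
$$-\Delta\tilde v=g+S-\tilde m,\qquad|\tilde v-v_h|\lesssim L\epsilon\gamma,\qquad|S|\lesssim\epsilon/\gamma\qquad\text{in }\Omega .$$

*Proof.* For a boundary node $z$, choose a disc outside $\bar\Omega$ of radius $\simeq h_z$ within distance $Ch_z$ of $z$. Let $k_z$ be the $L^2$-representative on this disc of evaluation at $z$ on affine functions. For all nodes, $|k_z|\lesssim h_z^{-2}$, and $k_z(\varphi):=\int k_z\varphi$ equals $\varphi(z)$ for affine $\varphi$.

Split the measure $g+\Delta v_h$ on $\Omega$ into its parts $\mathcal R_Q$ on triangles and interior edges $Q$. Define measures on $\mathbb R^2$ by
$$\nu_Q(\varphi)=\sum_{z\in Q\cap\mathcal N_h^+}\int\phi_z\,\big(\varphi-k_z(\varphi)\big)\,d\mathcal R_Q .$$
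Since $v_h$ is constant on the patches of full contact nodes, $g+\Delta v_h=\tilde m+\sum_Q\nu_Q$ in $\Omega$.

If $\nu_Q\neq0$, choose a vertex $z_Q\in\mathcal N_h^+$ of $Q$, and put $\gamma_Q=\gamma(z_Q)$ and $h_Q=\operatorname{diam}Q$. Then $\nu_Q$ is supported in $B_{C_0h_Q}(z_Q)$, annihilates constants, and has variation $\lesssim\epsilon\gamma_Q$. If all vertices of $Q$ lie in $\mathcal N_h^+$, it also annihilates affine functions. Otherwise $Q$ is a triangle, and the variation is $\lesssim\epsilon h_Q$. With norms taken over this disc,
$$|\nu_Q(\varphi)|\lesssim\epsilon h_Q^2\big(\gamma_Q\|\nabla^2\varphi\|_\infty+\|\nabla\varphi\|_\infty\big).\tag{3.6}$$

Let $\Psi$ be the fundamental solution of $-\Delta$ times a smooth radial cutoff that is supported in $B_{1/4}(0)$ and equals one near $0$. Then $-\Delta\Psi=\delta_0+\Psi_0$ with $\Psi_0$ smooth. Set
$$\tilde v=v_h+\sum_Q\Psi(\cdot/\gamma_Q)*\nu_Q,\qquad S=\sum_Q\gamma_Q^{-2}\Psi_0(\cdot/\gamma_Q)*\nu_Q .$$
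Then $\tilde v$ is continuous and solves the stated equation.

For small $c_0$, only those $Q$ with $|x-z_Q|\le\gamma_Q/2$ contribute at $x$. They satisfy $\gamma_Q\simeq\gamma(x)$ and $\sum h_Q^2\lesssim\gamma(x)^2$. By (3.6), each contributes at most $C\epsilon h_Q^2\gamma(x)^{-3}$ to $|S(x)|$, which bounds $S$. Moreover,
$$|(\Psi(\cdot/\gamma_Q)*\nu_Q)(x)|\lesssim\epsilon\gamma(x)\frac{h_Q^2}{(h_Q+|x-z_Q|)^2}.$$
For $|x-z_Q|\ge2C_0h_Q$ this follows from (3.6). For smaller distances, subtract from the kernel its value at radius $h_Q$. The difference at $x-x'$ is bounded by $C|\log(|x-x'|/h_Q)|$, which has bounded means over $Q$ and over the supports of the $k_z$.

Summing gives $|\tilde v-v_h|(x)\lesssim\epsilon\gamma(x)\int_\Omega(h_{\min}+|x-x'|)^{-2}dx'\lesssim L\epsilon\gamma(x)$. ∎

## 4 Convergence Analysis of the Finite Element Approximation

For the solution $u$ we measure the error by
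$$\mathcal E_h=\|\sqrt w-\sqrt{w_h}\|_\infty+\|p-p_h\|_\infty .$$
When $\mathcal E_h\le1$, we have $\|y-y_h\|_\infty+\|u-u_h\|_\infty\lesssim\mathcal E_h$. The next proof is a planar variant of De Giorgi's iteration; see [8] for a discrete theory under angle conditions.

**Theorem 4.1.** *Under* (A₁) *and* (A₂)*, $\mathcal E_h\to0$ along every sequence of discrete C-stationary points with $h_{\max}+\|u-u_h\|_0\to0$.*

*Proof.* We have $y_h\to y$ in $V$. By (3.1), $\|\nabla p_h\|_0^2\le(\xi_h,p_h)\to(\xi,p)=\|\nabla p\|_0^2$, so $p_h\to p$ in $V$. The interpolants $I_hy$ and $I_hp$ converge in $W^{1,3}$, hence uniformly.

Let $v_h$ be one of $\pm(y_h-I_hy)$ and $\pm(p_h-I_hp)$, where the state is treated first. Fix $k_0>0$. For $k\ge k_0$ let $\varphi_k=I_h((v_h-k)^+)$, with support $\Omega_k$. We claim that eventually
$$a(v_h,\varphi_k)\lesssim|\Omega_k|^{1/6}\|\nabla\varphi_k\|_0.\tag{4.1}$$
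By Hölder's inequality and $\|\varphi_k\|_0\lesssim|\Omega_k|^{1/2}\|\nabla\varphi_k\|_0$, it suffices to check that the multiplier terms are nonpositive.

- For $y_h-I_hy$, this follows from $\sigma_z\ge0$.
- For $I_hy-y_h$, the function $\varphi_k$ vanishes at active nodes.
- Once $y_h\to y$ uniformly, eventually $|p|\le k_0$ at active nodes. There $\varphi_k(z)>0$ implies $\pm p_h(z)>0$, and so $\pm\mu_z\ge0$.

Put $\mathcal D(k)=\|\nabla v_h\|^2_{0,\Omega_k}$, $Y(k)=\mathcal D(k)+C_1|\Omega_k|^{1/3}$ and $k'=k+K\sqrt{Y(k)}$. Note that $|\nabla\varphi_k|\lesssim|\nabla v_h|$. For large $K$, the oscillation bound gives $v_h\ge k$ on $\Omega_{k'}$. Hence (4.1) yields
$$\mathcal D(k')\le C\big(\mathcal D(k)-\mathcal D(k')\big)+\tfrac12\mathcal D(k)+C|\Omega_k|^{1/3}.$$
Also $(k'-k)^2|\Omega_{k'}|\lesssim\|\varphi_k\|_0^2\lesssim|\Omega_k|Y(k)$, so $|\Omega_{k'}|\lesssim K^{-2}|\Omega_k|$.

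For large $C_1$ and $K$ we obtain $Y(k')\le\vartheta Y(k)$ with $\vartheta<1$. Iteration gives $\max v_h\le k_0+C\sqrt{Y(k_0)}$. Finally $Y(k_0)\to0$, because $v_h\to0$ in $V$ and $|\Omega_{k_0}|\lesssim k_0^{-2}\|v_h\|_0^2$. Since $k_0$ is arbitrary, the claim follows. ∎

Thus (3.2) makes $\mathcal E_h$ as small as we wish and implies setting (R).

## 5 A Posteriori Error Control

### 5.1 Components of the Estimator

For $z\in\mathcal N_h^+$, let $r_z^{(1)}=r_z(y_h,F_h)$ and $r_z^{(2)}=r_z(p_h,\xi_h)$. With $0/0=0$, put
$$\eta_z^{(1)}=\frac{r_z^{(1)}}{\big(w_h(z)+r_z^{(1)}\big)^{1/2}},\qquad\eta_z^{(2)}=r_z^{(2)}+\chi_{A_h}(z)\operatorname{osc}_{\omega_z}p_h,\qquad\eta_h=\max_{z\in\mathcal N_h^+}\big(\eta_z^{(1)}+\eta_z^{(2)}\big).$$
The data oscillation and the energy error of [9] are
$$\mathrm{osc}_h=\max_Th_T^2\sum_{g\in\{f,y^d\}}\ \inf_{q\text{ affine}}\|g-q\|_{\infty,T},\qquad|\!|\!|e_h|\!|\!|^2=\|y-y_h\|_1^2+\|p-p_h\|_1^2+\|u-u_h\|_0^2 .$$

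### 5.2 Reliability of the Error Estimator

**Theorem 5.1.** *Assume* (A₁) *and* (A₂)*. If $\varepsilon_0$ is sufficiently small, every discrete C-stationary point with* (3.2) *satisfies*
$$\mathcal E_h\lesssim L\eta_h,\qquad\mathcal A\triangle\mathcal A_h\subset\{x:\operatorname{dist}(x,\mathcal F)\le C\mathcal E_h\},\tag{5.1}$$
$$|\!|\!|e_h|\!|\!|^2\lesssim L\eta_h\Big(1+\sum_{z\in\mathcal N_h^+}\big(r_z^{(1)}+r_z^{(2)}\big)\Big).\tag{5.2}$$
*In particular, $\|\chi_{\mathcal A}-\chi_{\mathcal A_h}\|_{L^1}\lesssim L\eta_h$.*

We prepare the proof with three lemmas in setting (R).

**Lemma 5.2.** *Let $\epsilon\ge\max_z\eta_z^{(1)}$. Then $w_h\lesssim\epsilon^2$ on the patches of active nodes. Let $\gamma$ be 1-Lipschitz with $\sqrt{w_h}\le C_1\gamma$, with $\gamma\ge1/(2M)$ outside $U$, and with $\gamma\ge K\epsilon$, where $K=K(C_1)$ is large. Then*
$$h_z^2\lesssim\epsilon\gamma(z)\qquad(z\in\mathcal N_h^+\cap U),\tag{5.3}$$
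*and there are $W\in C(\bar\Omega)$ and $S$ with $|W-w_h|\lesssim L\epsilon\gamma$, $|S|\lesssim\epsilon/\gamma$ and*
$$\Delta W\le F_h+S\ \text{ in }\Omega,\qquad\Delta W=F_h+S\ \text{ in }\{w_h>C\epsilon^2\}.\tag{5.4}$$
*The constants depend on $C_1$ but not on $K$.*

*Proof.* An active node $z\in\mathcal N_h^+$ is an interior minimum of $w_h$. Let $g_T$ be the gradient of $w_h$ on $T\subset\omega_z$. The direction $-g_T$ from $z$ enters a triangle $T'$ with $g_{T'}\cdot g_T\le0$. Hence $|g_T|\le|g_T-g_{T'}|\lesssim r_z^{(1)}/h_z$, and $w_h\lesssim r_z^{(1)}\le\epsilon^2$ on $\omega_z$.

For all $z\in\mathcal N_h^+$, the definition of $\eta_z^{(1)}$ gives $r_z^{(1)}\le\epsilon\sqrt{w_h(z)}+\epsilon^2\lesssim\epsilon\gamma(z)$. In $U$ we have $h_z^2\le Mr_z^{(1)}$. This proves (5.3), and $h_z\le c_0\gamma(z)$ for large $K$. Outside $U$, the latter holds because $h_{\max}$ is small.

If a triangle $T$ has vertices of both kinds, its vertices in $\mathcal N_h^+$ are active. Thus $h_T^2\|F_h\|_{\infty,T}\le\epsilon^2$, and $h_T\|F_h\|_{\infty,T}\le\sqrt M\epsilon$. Apply Proposition 3.6 and put $W=\psi-\tilde v$. ∎

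**Lemma 5.3.** *If $\delta:=L\eta_h+\|u-u_h\|_{L^4(\mathcal I)}$ is sufficiently small, then $d\lesssim\delta$.*

*Proof.* We may assume $d>K\delta$ with $K$ large. Apply Lemma 5.2 with $\epsilon=\eta_h$ and $\gamma=\rho+d$.

First, $d\gtrsim h_{\min}$. This is clear if $d>1/(4M^2)$. Otherwise $w_h>0$ at a point with $\rho=2Md$, and (5.3) gives $h_z\lesssim d$ at the vertices of a triangle containing it.

*The barrier.* With a large constant $C_2$, let $b\ge0$ solve
$$-\Delta b=|F-F_h|+|S|\ \text{ in }\mathcal I,\qquad b=0\ \text{ on }\mathcal A,\qquad b=C_2L\eta_h\ \text{ on }\partial\Omega .$$
Define $\Lambda$ by $\Lambda(0)=0$ and
$$\Lambda'(t)=\int_t^{1/M}\frac{e^{M(s-t)}}{s+d}\,ds\quad(t\le1/M),\qquad\Lambda'(t)=0\quad(t>1/M).$$
Then $0\le\Lambda'\lesssim L$, and $-\Delta(\Lambda\circ\rho)\ge(\rho+d)^{-1}\chi_U$ in $\mathcal I$. Comparison and (2.3) give $b\lesssim\eta_h\Lambda(\rho)+\delta\rho\lesssim\delta\rho$. In particular, the line density of $\Delta b$ on $\mathcal F$ is at most $C\delta$.

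Let $b_0=\frac1{8M}(\min\{\varsigma+t_0,t_0\}^+)^2$ with $t_0=4MC\delta\le1/M$. The line density of $\Delta b_0$ on $\mathcal F$ is $-C\delta$. Inside $\mathcal A$ we have $\Delta b_0\le1/(2M)\le F_h-|S|$, because $|S|\lesssim1/K$. Therefore $\bar b=b+b_0+C_2\delta d$ satisfies
$$\Delta(w+\bar b)\le F_h+S\ \text{ in }\Omega,\qquad\Delta(w-\bar b)\ge F_h+S\ \text{ in }\mathcal I .$$

*Comparison.* For large $C_2$ we have $|W-w|\le\bar b$ on $\partial\Omega$ and $w-\bar b\le W$ on $\mathcal A$. By (5.4) and the maximum principle in $\mathcal I$, $w-\bar b\le W$ everywhere.

By (R2), $CL\eta_h\rho\le w+C'\delta^2$. On the open set $\{W>w+\bar b\}$ we therefore have
$$w_h>w+C_2\delta d-CL\eta_h(\rho+d)\ge\tfrac12C_2\delta d.$$
So equality holds in (5.4) on this set, $W-w-\bar b$ is subharmonic there, and the set is empty.

We have shown that $|w-w_h|\lesssim\delta(\sqrt w+d)$. At a point where $d$ is attained,
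$$|w-w_h|=d(\sqrt w+\sqrt{w_h})\ge\tfrac12d(\sqrt w+d).$$
Hence $d\lesssim\delta$. ∎

**Lemma 5.4.** *For small $\delta$, $\|p-p_h\|_\infty\lesssim\delta$. Moreover, there is $P\in C(\bar\Omega)$ with $\|P-p_h\|_\infty\lesssim L\eta_h$ and $|\Delta(P-p)|\lesssim\delta$ in $\{\rho>C\delta\}$.*

*Proof.* By Lemmas 3.5, 5.2 and 5.3, there is $D\simeq\delta$ such that $p_h=0$ on $\{\varsigma\le-D\}$ and all patches of active nodes lie in $\{\rho\le D\}$. Active nodes in $\mathcal N_h^+$ satisfy $h_z^2\le M\eta_h^2$, and $\xi_h$ is bounded. Proposition 3.6 with $\gamma=1$ therefore gives
$$-\Delta P=\xi_h+S-\tilde\mu_h,\qquad|P-p_h|+|S|\lesssim L\eta_h .$$

Suppose that $p_h(x)>\eta_h$ and $x\in\omega_z$ with $z$ active. Then $z\in\mathcal N_h^+$, and $p_h(z)>0$ because $\operatorname{osc}_{\omega_z}p_h\le\eta_h$. C-stationarity gives $\mu_z\ge0$. Thus $\tilde\mu_h\ge0$ and $-\Delta P\le C$ on $\{P>CL\eta_h\}$.

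Comparison and (2.3) give $P\lesssim L\eta_h+(\varsigma+D)^+$, and the same argument applies to $-P$. Since $|p|\lesssim\rho$, we obtain $|P-p|\lesssim\delta$ on $\{\rho\le D\}\cup\partial\Omega$. In $\{\rho>D\}$ we have $|\Delta(P-p)|\le|\xi-\xi_h|+|S|\lesssim\delta$. The maximum principle completes the proof. ∎

*Proof of Theorem 5.1.* We first show that $\|u-u_h\|_{L^4(\mathcal I)}\lesssim L\eta_h$ for small $\varepsilon_0$. Otherwise there is a sequence as in Theorem 4.1 with
$$t_n:=\|u-u_n\|_{L^4(\mathcal I)}>nL_n\eta_n .$$
Then $t_n\to0$. By Lemma 5.4 and interior elliptic estimates, $v_n=(u_n-u)/t_n=(p_n-p)/(\alpha t_n)$ is bounded in $L^\infty(\Omega)$, and a subsequence converges locally uniformly in $\mathcal I$. Its limit $v$ has $\|v\|_{L^4(\mathcal I)}=1$.

Given $\varepsilon>0$, choose $\tilde v\in C_c^\infty(\mathcal I)$ with $\|v-\tilde v\|_{L^4(\mathcal I)}\le\varepsilon$, and take the curve from Lemma 2.3. Since $|\mathcal I^{t_n}\setminus\mathcal I|\to0$,
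$$\|u^{t_n}-u_n\|_{L^4(\mathcal I^{t_n})}\le(\varepsilon+o(1))\,t_n .$$
For large $n$, setting (R) holds for $u^{t_n}$. Lemma 5.4 gives $\|p^{t_n}-p_n\|_\infty\le C(\varepsilon+o(1))t_n$, with $C$ independent of $\varepsilon$ and $\tilde v$. Dividing by $t_n$ yields $\|q-\alpha v\|_{0,\mathcal I}\lesssim\varepsilon$, and so $\|\alpha\dot u^0-q\|_0\lesssim\varepsilon$.

Now (A₂) and (2.4) imply $\|\dot u^0\|_0\lesssim\varepsilon$. Hence $\|v\|_{0,\mathcal I}\lesssim\varepsilon$ for every $\varepsilon>0$, a contradiction.

If $L\eta_h$ is small, Lemmas 5.3 and 5.4 now give $\mathcal E_h\lesssim L\eta_h$. Otherwise this follows from Theorem 4.1. The inclusion in (5.1) follows from Lemma 3.5.

For $e=y-y_h$ or $e=p-p_h$ we have $\|\nabla e\|_0^2\le\|e\|_\infty|\Delta e|(\Omega)$. The measures $\Delta y$ and $\Delta p$ are finite, and edges with nonzero jumps have their endpoints in $\mathcal N_h^+$. This proves (5.2). ∎

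### 5.3 Efficiency of the Error Estimator

**Theorem 5.5.** *Under the assumptions of Theorem 5.1, $\eta_h\lesssim\mathcal E_h+\mathrm{osc}_h$.*

*Proof.* Let $z\in\mathcal N_h^+$ with $\rho(z)\le1/(2M)$. Since $w\in C^{1,1}(U)$, (3.5) gives
$$r_z^{(1)}\lesssim h_z^2+\|w-w_h\|_{\infty,\omega_z}\lesssim d(\rho(z)+d)\lesssim d\big(\sqrt{w_h(z)}+d\big).$$
Thus $\eta_z^{(1)}\lesssim d$.

If $z$ is active or $\omega_z$ meets $\mathcal A$, then (3.5) implies $\rho(z)+h_z\lesssim d$. Hence $\eta_z^{(2)}\lesssim h_z^2+\|p_h\|_{\infty,\omega_z}\lesssim\mathcal E_h$. Otherwise $\nabla^2p$ is bounded on $\omega_z$, and $\eta_z^{(2)}\lesssim h_z^2+\|p-p_h\|_\infty\lesssim\mathcal E_h$.

If $\rho(z)>1/(2M)$, then $w_h(z)\gtrsim1$, and $-\Delta y=F$, $-\Delta p=\xi$ in $\omega_z$. We use the standard lower bound [17] for $-\Delta v=g$, obtained by testing with element and edge bumps:
$$r_z(v_h,g)\lesssim\|v-v_h\|_{\infty,\omega_z}+\max_{T\subset\omega_z}h_T^2\inf_{q\text{ affine}}\|g-q\|_{\infty,T}.$$
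As $u_h$ and $y_h$ are piecewise affine, it gives $r_z^{(1)}+r_z^{(2)}\lesssim\mathcal E_h+\mathrm{osc}_h$. ∎

## 6 Convergence Rates of the Adaptive Method

### 6.1 The Algorithm and Its Rates

For marking, we cap the adjoint indicator near active nodes:
$$\tilde\eta_z=\eta_z^{(1)}+\min\{\eta_z^{(2)},\operatorname{dist}(z,A_h)\},\qquad\tilde\eta_h=\max_{z\in\mathcal N_h^+}\tilde\eta_z\le\eta_h .$$
Fix $\theta\in(0,1]$, a tolerance $\tau\in(0,1/2)$, and an initial mesh that is admissibly labeled for newest vertex bisection [1, 23]. Repeat the following steps.

1. Compute a discrete C-stationary point.
2. Stop if $\tilde\eta_h\le\tau$.
3. Mark the nodes with $\tilde\eta_z\ge\theta\tilde\eta_h$ and the triangles of their patches.
4. Bisect the marked triangles and restore conformity.

**Theorem 6.1.** *Assume* (A₁) *and* (A₂)*, and let all iterates satisfy* (3.2) *with $\varepsilon_0$ sufficiently small. Then the algorithm stops, and on the final mesh*
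$$N\lesssim\tau^{-1}|\log\tau|^{n_*},\qquad\mathcal E_h\lesssim N^{-1}(\log N)^{n_*},\qquad|\!|\!|e_h|\!|\!|\lesssim N^{-1/2}(\log N)^{n_*}.$$
*The exponent $n_*$ and the constants may depend on the problem, the solution, $\theta$ and the initial mesh, but not on $\tau$.*

**Theorem 6.2.** *Assume* (A₁)*. On every sufficiently fine shape regular mesh, $\mathcal E_h\gtrsim N^{-1}$ and $|\!|\!|e_h|\!|\!|\gtrsim N^{-1/2}$. Suppose in addition that the normal derivative of $p|_{\mathcal I}$ has no zero on some component of $\mathcal F$, as in Example 2.1. Then, on sufficiently fine uniform bisection refinements of a fixed mesh,*
$$\|p-p_h\|_\infty\gtrsim N^{-1/2},\qquad|\!|\!|e_h|\!|\!|\gtrsim N^{-1/4}.$$

We first show that the cap costs only logarithms, and then count the marked triangles. In Sects. 6.2 and 6.3 we assume the hypotheses of Theorem 5.1 and write $\epsilon=\tilde\eta_h$. By Theorems 4.1 and 5.5, both $\mathcal E_h$ and $\epsilon$ are small.

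### 6.2 Flatness of the Discrete Free Boundary

Let $H_e(x)=\frac12((x\cdot e)^+)^2$ for unit vectors $e$. We use Caffarelli's regularity theorem [4] in the following form.

**(C)** *For every sufficiently small $\kappa>0$ there is $\vartheta_0>0$ with this property. Let $v\ge0$ solve $\Delta v=\chi_{\{v>0\}}$ in $B_1(0)$, with $0\in\partial\{v>0\}$ and $|v-H_e|\le\kappa$. Then for each $\vartheta\le\vartheta_0$ there is $e'$ with $|v-H_{e'}|\le\kappa\vartheta^2/2$ in $B_\vartheta(0)$.*

Fix such a $\kappa\le c_*/(16M)$ and $\vartheta\le\min\{\vartheta_0,1/\lambda\}$.

**Lemma 6.3.** *There are constants $r_0,K>0$ such that the following holds. Let $z\in\mathcal N_h^+$ with $\operatorname{dist}(z,A_h)\le\epsilon$. Then $h_z\lesssim\epsilon$. For every $s=\vartheta^jr_0\ge KL\epsilon$, $j\in\mathbb N_0$, the function $p_h$ vanishes on a disc of radius $s/8$ in the annulus $\Sigma_s$ around $z$.*

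*Proof.* By Lemma 3.5, $\operatorname{dist}(z,\mathcal F)\lesssim\mathcal E_h+\epsilon$. If $z$ is active, $h_z^2\le M\epsilon^2$. Otherwise $h_z\lesssim\operatorname{dist}(z,A_h)$.

Call $w_h$ *flat at scale $s$* if, for some $e$,
$$|w_h-F(z)H_e(\cdot-z)|\le\kappa F(z)s^2\quad\text{in }B_s(z).$$
By (2.2), this holds at scale $r_0$ if $r_0$, and then $\varepsilon_0$, are small.

Suppose it holds at the scales $r_0,\vartheta r_0,\dots,s$, with $s\ge KL\epsilon$. Then $\sqrt{w_h}\le C(M,\vartheta)\gamma$ for $\gamma(x)=s+|x-z|$; outside $B_{r_0}(z)$ this follows from (R2). Lemma 5.2 provides $W$ and $S$ with $|W-w_h|\lesssim L\epsilon s$ in $B_s(z)$ and
$$m:=\|F_h+S-F(z)\|_{\infty,B_s(z)}\lesssim s+\mathcal E_h+\epsilon/s .$$

Let $v\ge0$ solve the obstacle problem $\Delta v=F(z)\chi_{\{v>0\}}$ in $B_s(z)$ with boundary values $w_h$. Put $b=C_2L\epsilon s+\frac m4(s^2-|x-z|^2)$ with $C_2$ large.

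- On $\{v>W+b\}$ we have $v>0$, so $v-W-b$ is subharmonic.
- On $\{W>v+b\}$ equality holds in (5.4), so $W-v-b$ is subharmonic.

Both sets are therefore empty, and
$$|v-w_h|\lesssim(K^{-1}+r_0+\mathcal E_h)\,s^2\quad\text{in }B_s(z).$$

If $K^{-1}+r_0+\mathcal E_h$ is small enough, this implies flatness at scale $\vartheta s$. Otherwise, take counterexamples for which this quantity tends to zero. The rescalings $v(z+sx)/(F(z)s^2)$ subconverge locally uniformly, together with those of $w_h$, to a solution $v_\infty\ge0$ of $\Delta v_\infty=\chi_{\{v_\infty>0\}}$ with $|v_\infty-H_e|\le\kappa$. The nearby active nodes give $v_\infty(0)=0$. Since $h_z/s\to0$, Lemma 3.4 gives $\sup_{B_t}v_\infty\gtrsim t^2$ for $0<t<1$. Thus $0\in\partial\{v_\infty>0\}$, and (C) yields a contradiction.

By induction, $w_h$ is flat at each scale $s$ in the statement. Let $B'=B_{s/8}(z-se/2)\subset\Sigma_s$. If the patch of some $z'\in\mathcal N_h^+$ met $B'$, then (5.3) would give $h_{z'}\le s/(8\lambda^2)$ for large $K$. Flatness would then give $w_h\le c_*(s/4)^2$ on $B_{s/4}(z')$, contradicting Lemma 3.4. Hence $p_h=0$ on $B'$. ∎

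Below, $\beta$ is a common exponent for our applications of Lemma 3.3.

**Lemma 6.4.** *We have $\eta_h\lesssim L^{1/\beta}\epsilon$, and hence $\mathcal E_h\lesssim L^{1+1/\beta}\epsilon$.*

*Proof.* If $\operatorname{dist}(z,A_h)>\epsilon$, then $\eta_z^{(1)}+\eta_z^{(2)}=\tilde\eta_z\le\epsilon$. So let $z$ be as in Lemma 6.3. We have $\eta_z^{(2)}\lesssim h_z^2+\|\nabla p_h\|_{0,\omega_z}$, and $|p_h|\lesssim\mathcal E_h+\epsilon+R$ on $B_R(z)$.

If $\mathcal E_h\le KL\epsilon$, this gives $\eta_z^{(2)}\lesssim L\epsilon$. Otherwise apply Lemma 3.3 to $p_h$ with $m=G=0$, $r=KL\epsilon$ and $R=\vartheta^jr_0\in[\mathcal E_h,\mathcal E_h/\vartheta)$. The first condition in (3.4) follows from Lemma 6.3, and the second from $\mu_{z'}p_h(z')\ge0$.

Together with Theorem 5.1 and $\epsilon\le\eta_h$, we obtain
$$\eta_h\lesssim L\epsilon+(L\epsilon)^\beta\mathcal E_h^{1-\beta}\lesssim L\epsilon^\beta\eta_h^{1-\beta},$$
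which proves the claim. ∎

### 6.3 The Number of Marked Triangles

Define the measure
$$\mathfrak m_\epsilon(B)=\int_{B\cap\mathcal I}\frac{1+|\nabla^2y|+|\nabla^2p|}{\rho+\epsilon}\,dx .$$
The regularity stated in Sect. 2.2 gives, for $\epsilon<1/2$,
$$\mathfrak m_\epsilon(\Omega)\lesssim|\log\epsilon|,\qquad\mathfrak m_\epsilon(B_r(x))\lesssim\epsilon^{-1}r^{1/3}.\tag{6.1}$$

**Lemma 6.5.** *There is $\Theta\lesssim L^{2(1+1/\beta)/\beta}$ such that every marked node satisfies $\mathfrak m_\epsilon(B_{\Theta h_z}(z))\gtrsim\epsilon$.*

*Proof.* Let $D=C(\mathcal E_h+\epsilon)$ with $C$ large. Then active nodes have $\rho\le D$, nodes in $\mathcal N_h^+$ have $\varsigma\ge-D$, and $\sqrt{w_h}\gtrsim\rho$ where $\rho\ge D$. By Lemma 6.4, $\ell:=D/\epsilon\lesssim L^{1+1/\beta}$. Put $\Theta=C_2\ell^{2/\beta}$ with $C_2$ large.

*Case 1: $\rho(z)\le2D$.* We claim that $h_z\gtrsim D\ell^{-2/\beta}$. We may assume $\lambda h_z\le\theta\epsilon/2$, since the claim is clear otherwise. On $B_D(z)$ we have $w_h\lesssim D^2$ and $|p_h|\lesssim D$.

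Suppose that $\eta_z^{(1)}\ge\theta\epsilon/2$. Apply Lemma 3.3 to $w_h$ with $r=\lambda h_z$, $R=D$, $G=0$, and $m\ge0$ the mean over $\Sigma_s$. The test function is nonpositive at active nodes, so (3.4) holds. Hence
$$\epsilon^2\lesssim r_z^{(1)}\lesssim(h_z/D)^\beta D^2,$$
which proves the claim.

Otherwise $r_z^{(2)}\ge\theta\epsilon/2$, and $B_R(z)$ contains no active node for $R=\theta\epsilon/2$. Lemma 3.3 for $p_h$, with the standard $m$, gives $\epsilon\lesssim(h_z/\epsilon)^\beta D$. So $h_z\gtrsim D\ell^{-1-1/\beta}$, and the claim follows again.

Thus $B_{\Theta h_z}(z)$ contains a disc of radius $D$ centered on $\mathcal F$. This disc has $\mathfrak m_\epsilon$-measure $\gtrsim D\ge\epsilon$.

*Case 2: $\rho(z)>2D$.* Put $R=\Theta h_z$, and fix a small $c\le1/2$. If $R\ge c\rho(z)$, then $\mathfrak m_\epsilon(B_R(z))\gtrsim\rho(z)\ge\epsilon$.

Otherwise $\rho\simeq\rho(z)$ on $B_R(z)$, and this disc contains no active node. Apply Lemma 3.3 to $v_h=y_h-I_hy$, with $r=\lambda h_z$ and the standard $m$. We have $|v_h|\lesssim D\rho(z)$ on $B_R(z)$, and
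$$a(v_h,\varphi)=(F_h-F,\varphi)+a(y-I_hy,\varphi).$$
In the plane, $\|\nabla(y-I_hy)\|_{0,T}\lesssim\|\nabla^2y\|_{L^1(T)}$. So (3.4) holds with $G=\|\nabla^2y\|_{L^1(B_R(z)\cap\Omega)}$. Likewise $h_z|[\nabla I_hy]_E|\lesssim G$ for $E\ni z$. Consequently,
$$\eta_z^{(1)}\lesssim r_z^{(1)}/\rho(z)\lesssim\Theta^{-\beta}D+\mathfrak m_\epsilon(B_R(z)).$$
The same argument for $p_h-I_hp$ gives this bound for $\eta_z^{(2)}=r_z^{(2)}$. Since $\theta\epsilon\le\eta_z^{(1)}+\eta_z^{(2)}$ and $\Theta^{-\beta}D\le C_2^{-\beta}\epsilon$, the assertion follows. ∎

*Proof of Theorem 6.1.* Consider any mesh reached by the algorithm, and let $\Theta$ be the upper bound from Lemma 6.5 for its value of $L$. In all earlier steps $\tilde\eta_h>\tau$. By monotonicity, every node marked so far satisfied
$$\mathfrak m_\tau(B_{\Theta h_z}(z))\gtrsim\tau .$$
By (6.1), $\Theta h_z\gtrsim\tau^6$.

We use two properties of bisection [1, 23]. Restoring conformity creates no generation higher than that of the children of marked triangles. The total number of new triangles is bounded by a constant times the total number of marked ones.

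The first property gives $L\lesssim|\log\tau|+\log L$, so $L\lesssim|\log\tau|$. There are $O(L)$ generations, and each triangle is marked at most once. Within one generation, triangles have disjoint interiors and comparable diameters. The discs associated with its marked triangles therefore overlap at most $C\Theta^2$ times. By (6.1) and the second property,
$$N\lesssim1+L\,\Theta^2\,\tau^{-1}|\log\tau| .$$
This proves the bound on $N$. Since $N$ increases in every step, the algorithm stops.

On the final mesh, Lemma 6.4 bounds $\eta_h$ and $\mathcal E_h$ by $\tau$ times a power of $|\log\tau|$. Since $r_z^{(1)}+r_z^{(2)}\lesssim\eta_h$, (5.2) gives $|\!|\!|e_h|\!|\!|^2\lesssim L\eta_h(1+N\eta_h)$, which has a bound of the same form. Finally, $\mathcal E_h\gtrsim N^{-1}$ by Theorem 6.2, so $|\log\tau|\lesssim\log N$. Eliminating $\tau$ and enlarging $n_*$ completes the proof. ∎

*Proof of Theorem 6.2.* Fix a disc in $U\cap\mathcal I$. On each triangle $T$ in this disc, $\Delta(w-w_h)\ge1/M$. Testing with a bump function gives
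$$|T|\lesssim\|y-y_h\|_{\infty,T},\qquad|T|\lesssim\|\nabla(y-y_h)\|_{0,T}.$$
These triangles, at most $N$ in number, have total area $\gtrsim1$. The first two bounds follow.

The bisection descendants of an initial triangle have at most four edge directions, as an affine map to a right isosceles triangle shows. Choose a compact arc of the given component of $\mathcal F$ whose tangents avoid these finitely many directions.

On a uniform refinement of size $h\simeq N^{-1/2}$, each subarc of length $h$ lies near boundedly many edges, all uniformly transversal to it. It therefore contains a point $x$ such that $B_{ch}(x)$ lies in one triangle. On this disc $\nabla p_h$ is constant, whereas $\nabla p=g\chi_{\mathcal I}+O(h)$ for a constant vector $g$ with $|g|\gtrsim1$. Hence
$$\|p-p_h\|_{\infty,B_{ch}(x)}\gtrsim h,\qquad\|\nabla(p-p_h)\|^2_{0,B_{ch}(x)}\gtrsim h^2 .$$
There are $\gtrsim1/h$ disjoint such discs, which gives the remaining bounds. ∎

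**Remark 6.6.** Theorem 6.2, like the other main results, concerns the solution fixed in Sect. 2.2. Assumption (A₁) excludes biactive sets and singular free boundary points, and $\psi>0$ excludes contact at $\partial\Omega$. In particular, the two test examples of [9] are not covered. The estimator is computable, but $\varepsilon_0$, $n_*$ and the reliability constant are not explicit. Theorem 6.1 counts triangles and does not bound the cost of solving the discrete problems.
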